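\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\vect}{vec}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Identifiability of Nonnegative Tucker Decompositions:\\ Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
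Saha, Barbarino and Gillis proved that a nonnegative Tucker decomposition (nTD) can be identified by minimizing the volume of slices or unfoldings of its core, provided that the factors, or Kronecker products of them, satisfy the sufficiently scattered condition (SSC). They analyze eight procedures one at a time, and give a criterion for a Kronecker product to satisfy the SSC. We give a short, self-contained proof of these results. A single argument covers the eight procedures, in every order and under the original assumptions: it recovers each factor as a set of columns, and considers the core only at the end. The Kronecker criterion, whose proof was the hardest, follows from one averaging identity. The criterion we obtain is also stronger. For two factors with $r$ columns satisfying the expanded condition $p$-SSC, it requires $p^2\le (r+1)/2$ instead of $p^2\le 4r/(r+3)$, and $p^2\le\lfloor r/2\rfloor$ suffices for any number of factors.
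\end{abstract}

\section{Introduction}

A Tucker decomposition expresses a tensor $\T\in\R^{n_1\times\dots\times n_d}$ through a core $\G\in\R^{r_1\times\dots\times r_d}$ and factors $U_i\in\R^{n_i\times r_i}$. It is written $\T=(U_1,\dots,U_d).\G$, which means
\[
\T_{j_1,\dots,j_d}=\sum_{k_1,\dots,k_d}(U_1)_{j_1,k_1}\cdots(U_d)_{j_d,k_d}\,\G_{k_1,\dots,k_d}.
\]
For $d=2$, this is the tri-factorization $X=U_1GU_2^\top$. The decomposition is an nTD when the factors are nonnegative; the core may have entries of either sign. A change of basis in a factor can be absorbed by the core, so a selection rule is needed to recover the factors that generated the data.

The main theorem of Saha, Barbarino and Gillis~\cite{SBG} is that minimum volume is such a rule: under the SSC and suitable rank conditions, minimizing the volume of slices or unfoldings of the core returns the groundtruth up to permutations. It is proved first for matrices, and then in eight versions for tensors, one for each procedure.\footnote{Theorem numbers and comparisons of proofs refer to the arXiv version of~\cite{SBG} of May 2025.} Three versions assume the SSC for Kronecker products of factors, and a further theorem derives this assumption from conditions on the individual factors.

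\paragraph{Outline and contribution of the paper}
We prove this whole chain of results, starting from the definition of the SSC and using only textbook linear algebra and convexity.
\begin{itemize}
\item Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:previous} explains which ideas are borrowed and which steps are removed; see also Table~\ref{tab:summary}.
\item Section~\ref{sec:order2} treats matrices (Theorem~\ref{thm:order2}).
\item Section~\ref{sec:orderd} proves the main theorem for all orders at once (Theorem~\ref{thm:main}). The eight procedures are particular choices of input matrices in this theorem.
\item Section~\ref{sec:kron} proves a stronger form of the Kronecker criterion (Theorem~\ref{thm:kron}). It also gives a criterion for more than two factors (Theorem~\ref{thm:many}), a case left open in~\cite[Section~7.4]{SBG}.
\end{itemize}

\section{Notation, definitions and preliminaries}\label{sec:prelim}

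We write $[d]=\{1,\dots,d\}$, $e$ for the all-ones vector, $e_k$ for the $k$th coordinate vector, and $\|\cdot\|$ for the Euclidean norm. The column space of $U$ is $\col(U)$, its pseudoinverse is $U^\dagger$, and $\cone(U^\top)$ is the set of nonnegative combinations of its rows. A matrix is \emph{stochastic} if it is nonnegative and each of its \emph{columns} sums to one. Multi-indices are ordered so that $\vect(U_1GU_2^\top)=(U_1\otimes U_2)\vect(G)$.

\subsection{Tensors}

Let $\T=(U_1,\dots,U_d).\G$. Fixing all indices but the $k$th gives a \emph{mode-$k$ fiber} of $\T$, which lies in $\col(U_k)$. These fibers are the rows of the \emph{unfolding} $\T_{(k)}$. Fixing all indices but the first and the $k$th gives a \emph{$[1,k]$-slice}. We denote by $\T^{[1,k]}(\alpha)$ the linear combination of these slices with coefficient vector $\alpha$. Directly from the definition,
\begin{align}
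\T_{(k)}&=\Big(\bigotimes_{i\ne k}U_i\Big)\,\G_{(k)}\,U_k^\top,\label{eq:unfold}\\
\T^{[1,k]}(\alpha)&=U_1\,\G^{[1,k]}(Z^\top\alpha)\,U_k^\top,\qquad Z=\bigotimes_{i\ne1,k}U_i.\label{eq:slice}
\end{align}
For $d=2$, the only slice is $\T$ itself and $Z=1$.

\subsection{The sufficiently scattered condition}

For $r\ge2$ and $p\ge1$, let $\C_p=\{c\in\R^r_+\mid e^\top c\ge p\|c\|\}$ and $\C=\C_{\sqrt{r-1}}$.

\begin{definition}[SSC and $p$-SSC, as in \cite{SBG}]
Let $U\in\R_+^{n\times r}$ with $r\ge2$. The SSC for $U$ consists of two requirements:
\begin{enumerate}
\item SSC1: $\C\subseteq\cone(U^\top)$.
\item SSC2: if $Ux\ge0$ and $e^\top x=\|x\|$, then $x=\lambda e_k$ for some $k$ and some $\lambda\ge0$.
\end{enumerate}
The $p$-SSC is the requirement $\C_p\subseteq\cone(U^\top)$.
\end{definition}

The dual cone of $\C$ is well known; see, e.g.,~\cite{FHS}. We include a short proof.

\begin{lemma}\label{lem:dual}
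A vector $x\in\R^r$ satisfies $c^\top x\ge0$ for all $c\in\C$ if and only if $e^\top x\ge\|x\|$.
\end{lemma}
\begin{proof}
We may take $\|x\|=1$. The vector $c=e-x$ is nonnegative and
$(e^\top c)^2-(r-1)\|c\|^2=(e^\top x-1)^2$, so $c\in\C$. The inequality $c^\top x\ge0$ reads $e^\top x\ge1$.
Conversely, if $e^\top x\ge1$ and $0\ne c\in\C$, the angles that $x$ and $c$ make with $e$ are at most $\arccos\sqrt{1/r}$ and $\arccos\sqrt{1-1/r}$. These bounds add up to $\pi/2$.
\end{proof}

By Farkas' lemma, SSC1 is therefore equivalent to
\begin{equation}\label{eq:ssc1}
Ux\ge0\quad\Longrightarrow\quad e^\top x\ge\|x\|.
\end{equation}
If $Ux=0$, applying \eqref{eq:ssc1} to $\pm x$ gives $x=0$. Thus SSC1 implies full column rank.

\section{Previous works on the identifiability of nTD}\label{sec:previous}

\paragraph{Minimum volume for matrices}
The SSC comes from the study of nonnegative matrix factorization (NMF) in~\cite{HSS}, and was linked to volume minimization in~\cite{FMHS,Lin}. With stochastic factors, identifiability was proved by Huang, Fu and Sidiropoulos for symmetric tri-factorizations~\cite{HFS} and for NMF~\cite{FHS}. Their proofs, like that of \cite[Theorem~4.2]{SBG}, rest on Hadamard's inequality. We keep this short step as Lemma~\ref{lem:det} and claim no novelty for it.

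\paragraph{From matrices to tensors}
Zhou et al.~\cite{Zhou} related the uniqueness of a nonnegative Tucker decomposition to that of the NMFs of its unfoldings. Sun and Huang~\cite{SH} proposed to maximize the volumes of the factors under the SSC. The procedures considered here are those of~\cite{SBG}. That paper also notes, in the proof of its Theorem~5.5, that the two factors of a normalized rank-one matrix are its row and column sums.

\paragraph{Kronecker products}
The $p$-SSC was introduced in~\cite{SBG}. It is a form of the uniform pixel purity level of~\cite{Lin}, and is studied further in~\cite{BGS}. The only earlier proof of a Kronecker criterion that we know is that of \cite[Theorem~7.4]{SBG}. We borrow its starting point: reshape a vector into a matrix $V$, apply \eqref{eq:ssc1} to $Vc$ and $V^\top b$ for test vectors $b,c$, and sum the squared inequalities.

\paragraph{What becomes simpler}
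\begin{itemize}
\item For tensors, \cite{SBG} proves feasibility and uniqueness procedure by procedure, carrying the permutations through the intermediate matrices and the core. It also shows that a permutation relating two Kronecker products is a product permutation, and extends this by induction. We need none of this. The factor found by a volume step depends only on the row or column space of its input, so earlier permutations do not affect it. The set of columns of a Kronecker product determines those of its factors, and the factors determine the core.
\item For the Kronecker criterion, \cite{SBG} obtains SSC1 from two families of test vectors and a two-variable max--min problem. It obtains SSC2 from the facets of $\cone(U_i^\top)$, a concavity argument, analytic continuation, and a case analysis on $r_1,r_2$. We average over the permutations of one test vector in each mode. This standard symmetrization gives an exact identity, \eqref{eq:identity}, which yields both SSC1 and SSC2 without case analysis.
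\end{itemize}

\begin{table}[ht]
\centering
\caption{The results of \cite{SBG} and where they are proved here.}\label{tab:summary}
\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|l}
Setting & In \cite{SBG} & Here\\\hline
Order 2 & Theorem 4.2, Corollary 4.2.1 & Theorem~\ref{thm:order2}(a)\\
Procedures 0, $d$.0 & Theorems 5.4, 6.4 & Corollary~\ref{cor:unfold}\\
Procedures 1, 2, $d$.1 & Theorems 5.11, 5.14, 6.9 & Corollary~\ref{cor:slices}\\
Procedures 3, 4, $d$.3 & Theorems 5.16, 5.18, 6.13 & Corollary~\ref{cor:mixed}\\
Product of two factors & Theorem 7.4 & Theorem~\ref{thm:kron}, Corollary~\ref{cor:old}\\
Product of more factors & left open & Theorem~\ref{thm:many}
\end{tabular}
\end{table}

\section{Order-2 nTDs}\label{sec:order2}

Given matrices $X$ and $Y$ of rank $r$, the min-vol order-2 nTD and min-vol NMF problems are
\begin{align}
\min_{V_1,S,V_2}\ |\det S|\quad&\text{such that}\quad X=V_1SV_2^\top,\quad V_1,V_2\text{ stochastic},\label{eq:tri}\\
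\min_{W,V}\ \det(W^\top W)\quad&\text{such that}\quad Y=WV^\top,\quad V\text{ stochastic},\label{eq:nmf}
\end{align}
where every unknown matrix has $r$ columns.

\begin{lemma}[\cite{HFS,FHS}]\label{lem:det}
Let $U\in\R^{n\times r}$ be stochastic and satisfy the SSC. If $A\in\R^{r\times r}$ and $UA$ is stochastic, then $|\det A|\le1$, with equality exactly when $A$ is a permutation matrix.
\end{lemma}
\begin{proof}
Each column $a$ of $A$ has $Ua\ge0$ and $e^\top a=e^\top Ua=1$. By \eqref{eq:ssc1} and SSC2, either $\|a\|<1$ or $a$ is a coordinate vector. By Hadamard's inequality, $|\det A|$ is at most the product of the column norms. Hence $|\det A|<1$ unless the columns are distinct coordinate vectors.
\end{proof}

\begin{theorem}\label{thm:order2}
Let $U_1,U_2,U$ be stochastic matrices with $r$ columns satisfying the SSC.
\begin{enumerate}
\item[(a)] If $X=U_1GU_2^\top$ has rank $r$, the optimal solutions of \eqref{eq:tri} are exactly the triples $(U_1\Pi_1,\ \Pi_1^\top G\Pi_2,\ U_2\Pi_2)$ with $\Pi_1,\Pi_2$ permutation matrices.
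\item[(b)] If $Y=MU^\top$ has rank $r$, the optimal solutions of \eqref{eq:nmf} are exactly the pairs $(M\Pi,\ U\Pi)$ with $\Pi$ a permutation matrix.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Since $\rank X=r$, a feasible point has $\col(V_i)=\col(U_i)$. So $V_i=U_iA_i$ and $G=A_1SA_2^\top$. Lemma~\ref{lem:det} gives $0<|\det G|\le|\det S|$, with equality exactly when $A_1$ and $A_2$ are permutation matrices.

(b) Likewise $V=UA$ and $M=WA^\top$, so $0<\det(M^\top M)=(\det A)^2\det(W^\top W)$, and Lemma~\ref{lem:det} applies again.
\end{proof}

\section{Order-3 and higher-order nTDs}\label{sec:orderd}

We allow the modes to be grouped into blocks. Blocks of size one correspond to the SSC for individual factors.

\begin{assumption}\label{ass:main}
We have $\T=(U_1,\dots,U_d).\G$ with stochastic $U_i\in\R^{n_i\times r_i}$, and a partition $[d]=B_1\sqcup\dots\sqcup B_m$ with $m\ge2$ such that
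\begin{enumerate}
\item each $H_b=\bigotimes_{i\in B_b}U_i$ satisfies the SSC;
\item $s_1=s_2$, where $s_b=\prod_{i\in B_b}r_i$.
\end{enumerate}
\end{assumption}

Merging the indices within each block turns $\T$ into the order-$m$ tensor $(H_1,\dots,H_m).\G$. In this section, fibers, slices and unfoldings refer to this merged form.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\begin{center}\textbf{General procedure: unique nTD under Assumption~\ref{ass:main}}\end{center}
\begin{enumerate}
\item Take a linear combination $X$ of the $[1,2]$-slices of $\T$ with $\rank X=s_1$. Solve \eqref{eq:tri} to get $(V_1,S,V_2)$.
\item For $b=3,\dots,m$, take a matrix $Y_b$ of rank $s_b$ whose rows are linear combinations of mode-$b$ fibers of $\T$; it may depend on earlier outputs. Solve \eqref{eq:nmf} to get $(W_b,V_b)$.
\item Reorder the columns of each $V_b$ so that it equals $\bigotimes_{i\in B_b}U_i^*$ for some $U_i^*\in\R^{n_i\times r_i}$ with unit column sums.
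\item Find $\G^*$ such that $\T=(U_1^*,\dots,U_d^*).\G^*$.
\end{enumerate}}}
\medskip

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumption~\ref{ass:main}, for any $X$ and $Y_b$ as above, every step has a solution, and every output satisfies
\begin{equation}\label{eq:conclusion}
U_i^*=U_i\Pi_i\ \text{ for all } i\in[d],\qquad \G^*=(\Pi_1^\top,\dots,\Pi_d^\top).\G,
\end{equation}
for some permutation matrices $\Pi_1,\dots,\Pi_d$.
\end{theorem}
\begin{proof}
By \eqref{eq:slice} and \eqref{eq:unfold}, $X=H_1MH_2^\top$ and $Y_b=M_bH_b^\top$ for some matrices $M,M_b$. By Theorem~\ref{thm:order2}, Steps 1 and 2 have solutions, and each $V_b$ is $H_b$ with its columns permuted. In particular, Step 3 has a solution.

For any solution of Step 3, the matrices $\bigotimes_{i\in B_b}U_i^*$ and $\bigotimes_{i\in B_b}U_i$ have the same set of columns. Each column is a tensor product of vectors with unit sum, and summing it over all indices except that of mode $i$ returns its mode-$i$ vector. Hence $U_i^*$ and $U_i$ have the same set of columns. The $r_i$ columns of $U_i$ are linearly independent, because $H_b$ has full column rank. So they are distinct, and $U_i^*=U_i\Pi_i$.

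The core in \eqref{eq:conclusion} then solves Step 4. It is the only solution, because the $U_i^*$ have left inverses.
\end{proof}

It remains to recognize the procedures of~\cite{SBG} as instances. For each of them, we recall its input matrices, its rank assumptions and the core it returns. When a block is a single mode $i$, they take $U_i^*$ to be $V_b$ itself.

\subsection{Using unfoldings}

Procedure $d$.0 has $m=2$, so that the merged tensors $\T$ and $\G$ are matrices, namely unfoldings of the original ones. It takes $X=\T$, and returns as core the matrix $S$, with rows and columns reordered as in Step 3. Procedure 0 is the case $B_1=\{1,2\}$, $B_2=\{3\}$.

\begin{corollary}\label{cor:unfold}
Under Assumption~\ref{ass:main}, if the matrix $\G$ has rank $s_1$, then Procedures 0 and $d$.0 satisfy \eqref{eq:conclusion}.
\end{corollary}
\begin{proof}
The matrix $X=H_1\G H_2^\top$ has rank $s_1$. After reordering, the constraint $X=V_1SV_2^\top$ is the equation of Step 4.
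\end{proof}

\subsection{Using slices}

Some procedures use random coefficient vectors with a continuous distribution, meaning one with a density or with independent atomless entries. A nonzero polynomial vanishes at such a vector with probability zero.

\paragraph{One slice for each mode}
Procedure $d$.1 has $B_b=\{b\}$ for all $b$, and uses one $[1,b]$-slice $X_b$ for each $b\ge2$. It takes $X=X_2$ and $Y_b=V_1^\dagger X_b$, and returns the core $(V_1^\dagger,\dots,V_d^\dagger).\T$. Procedure 1 is the case $d=3$. Procedure 2 replaces each $X_b$ with a random combination $\T^{[1,b]}(\alpha)$.

\begin{corollary}\label{cor:slices}
Under Assumption~\ref{ass:main}, Procedures 1 and $d$.1 satisfy \eqref{eq:conclusion} if $\rank X_b=r_b$ for each $b\ge2$. Procedure 2 satisfies \eqref{eq:conclusion} with probability one if, for each $b\ge2$, some linear combination of the $[1,b]$-slices of $\G$ has rank $r_b$.
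\end{corollary}
\begin{proof}
The columns of $X_b$ lie in $\col(U_1)=\col(V_1)$. Hence $X_b=V_1Y_b$, and $Y_b$ has the same row space as $X_b$. Applying the left inverses $V_i^\dagger$ to the equation of Step 4 shows that its solution is the returned core.

In the random case, $Z^\top$ in \eqref{eq:slice} is onto, so $\T^{[1,b]}(\alpha)$ attains its largest possible rank $r_b$ for some $\alpha$. One of its $r_b\times r_b$ minors is then a nonzero polynomial in $\alpha$, and $\rank X_b=r_b$ with probability one.
\end{proof}

\paragraph{One slice and one unfolding}
Procedure $d$.3 has $m=3$. It takes for $X$ a single $[1,2]$-slice, sets $Y_3=(V_1^\dagger\otimes V_2^\dagger)\T_{(3)}$, and returns as core the matrix $W_3$, folded and reordered as in Step 3. Procedure 3 is the case $d=3$. Procedure 4 takes for $X$ a random combination of slices. It also multiplies $Y_3$ by a square matrix with independent random columns and then by its inverse. This inverse exists with probability one, and the two multiplications cancel.

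\begin{corollary}\label{cor:mixed}
Let Assumption~\ref{ass:main} hold and let $\rank\G_{(3)}=s_3$. Procedures 3 and $d$.3 satisfy \eqref{eq:conclusion} if $\rank X=s_1$. Procedure 4 satisfies \eqref{eq:conclusion} with probability one if some linear combination of the $[1,2]$-slices of $\G$ has rank $s_1$.
\end{corollary}
\begin{proof}
A random $X$ has rank $s_1$ with probability one, as above. By \eqref{eq:unfold}, $\T_{(3)}$ has rank $s_3$ and its columns lie in $\col(V_1\otimes V_2)$. Hence
\[
\T_{(3)}=(V_1\otimes V_2)Y_3=(V_1\otimes V_2)W_3V_3^\top.
\]
The first equality gives $\rank Y_3=s_3$, and the second gives the equation of Step 4.
\end{proof}

\begin{remark}[Penalized variants]
In \cite[Theorem~5.7]{SBG} and its higher-order analogues, Step~3 is replaced by adding terms $\lambda_b\|V_b-\bigotimes_{i\in B_b}U_i^*\|_F^2$, with $\lambda_b>0$, to the volume. Here the $U_i^*$ and $V_b$ are stochastic; the constraint on $V_b$ is implicit in~\cite{SBG}, whose proof uses it. By Theorem~\ref{thm:order2}, the groundtruth minimizes the volume and the penalty simultaneously. Every minimizer therefore does the same, and is an output of Steps 1--3. So Theorem~\ref{thm:main} covers these variants too.
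\end{remark}

\section{Kronecker products and the SSC}\label{sec:kron}

When a block contains several modes, Assumption~\ref{ass:main} concerns a Kronecker product. The SSC for the factors does not imply the SSC for their product in general \cite[Theorem~7.6]{SBG}, which is why the $p$-SSC is needed. Throughout this section, let
\[
q(x)=(e^\top x)^2-\|x\|^2.
\]
If $U$ satisfies the SSC and $Ux\ge0$, then $q(x)\ge0$ by \eqref{eq:ssc1}. If moreover $q(x)=0$, then $x$ is a nonnegative multiple of a coordinate vector by SSC2.

\subsection{Two factors}

Since SSC1 is the $\sqrt{r-1}$-SSC, the upper bound on $p_i$ below is no restriction.

\begin{theorem}\label{thm:kron}
For $i=1,2$, let $U_i\in\R_+^{n_i\times r_i}$ satisfy the SSC and the $p_i$-SSC, where $1\le p_i\le\sqrt{r_i-1}$. Then $U_1\otimes U_2$ satisfies the SSC if
\begin{equation}\label{eq:new}
\frac{p_1^2-1}{r_1-1}+\frac{p_2^2-1}{r_2-1}\le1.
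\end{equation}
\end{theorem}
\begin{proof}
Let $\varepsilon_i=(p_i^2-1)/(r_i-1)$. Increasing $p_1$ preserves the $p_1$-SSC. We increase it, to at most $\sqrt{r_1}$, until $\varepsilon_1+\varepsilon_2=1$. The set
\[
\Sigma_i=\{c\in\R_+^{r_i}\mid \|c\|=1,\ e^\top c=p_i\}\subseteq\cone(U_i^\top)
\]
is invariant under permutations of the coordinates. It is nonempty, since $e^\top c$ takes every value in $[1,\sqrt{r_i}]$ on nonnegative unit vectors.

Let $V\in\R^{r_1\times r_2}$ satisfy $U_1VU_2^\top\ge0$, and let $\sigma=e^\top Ve$. We must show that $\sigma\ge\|V\|_F$, with equality only if $V$ is a nonnegative multiple of some $e_ke_l^\top$. Note that
\begin{equation}\label{eq:test}
U_1(Vc)\ge0\ \text{ for } c\in\cone(U_2^\top),\qquad U_2(V^\top b)\ge0\ \text{ for } b\in\cone(U_1^\top).
\end{equation}
Taking $c=e$ and using \eqref{eq:ssc1} gives $\sigma\ge0$.

\emph{SSC1.} Fix $b_0\in\Sigma_1$ and $c_0\in\Sigma_2$, and permute their entries uniformly at random to get $b$ and $c$. The matrix $r_2\,\Ex[cc^\top]$ has diagonal entries $1$ and off-diagonal entries $\varepsilon_2$, so it equals $\varepsilon_2ee^\top+\varepsilon_1I$. Likewise $r_1\,\Ex[bb^\top]=\varepsilon_1ee^\top+\varepsilon_2I$. Therefore
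\begin{align*}
r_2\,\Ex\,q(Vc)&=\varepsilon_2\big(\sigma^2-\|Ve\|^2\big)+\varepsilon_1\big(\|V^\top e\|^2-\|V\|_F^2\big),\\
r_1\,\Ex\,q(V^\top b)&=\varepsilon_1\big(\sigma^2-\|V^\top e\|^2\big)+\varepsilon_2\big(\|Ve\|^2-\|V\|_F^2\big).
\end{align*}
Adding the two lines gives
\begin{equation}\label{eq:identity}
\sigma^2-\|V\|_F^2\;=\;r_2\,\Ex\,q(Vc)+r_1\,\Ex\,q(V^\top b).
\end{equation}
By \eqref{eq:test}, every value of $q$ on the right is nonnegative. Hence $\sigma\ge\|V\|_F$.

\emph{SSC2.} Suppose $\sigma=\|V\|_F$. Then \eqref{eq:identity} gives $q(Vc_0)=0$, and hence $Vc_0\ge0$, for every $c_0\in\Sigma_2$. The set $\Sigma_2$ generates the cone $\C_{p_2}\supseteq\C$. Indeed, the compact convex base $\{c\ge0\mid e^\top c=p_2,\ \|c\|\le1\}$ has no extreme point of norm less than one, since such a point would be a vertex $p_2e_j$ of the simplex $\{c\ge0\mid e^\top c=p_2\}$. So Lemma~\ref{lem:dual} applies to each row $w_k^\top$ of $V$, and
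\[
\sigma=\sum_ke^\top w_k\ \ge\ \sum_k\|w_k\|\ \ge\ \Big(\sum_k\|w_k\|^2\Big)^{1/2}=\sigma.
\]
Both inequalities are equalities, so $V=e_kw^\top$ for some $k$, with $e^\top w=\|w\|$. Finally, $U_2w=U_2V^\top e\ge0$ by \eqref{eq:test}, and SSC2 for $U_2$ gives $w=\lambda e_l$ with $\lambda\ge0$.
\end{proof}

\begin{corollary}[{\cite[Theorem~7.4]{SBG}}]\label{cor:old}
Suppose that $U_1$ and $U_2$ satisfy the SSC, and the $p_1$-SSC and $p_2$-SSC respectively, with $1\le p_i\le\sqrt{r_i}$. Put
\[
t_i=\sqrt{\frac{r_i-p_i^2}{p_i^2(r_i-1)}}.
\]
If $t_1+t_2\ge1$, then $U_1\otimes U_2$ satisfies the SSC.
\end{corollary}
\begin{proof}
We may assume $p_i^2\le r_i-1$, since lowering $p_i$ to $\sqrt{r_i-1}$ is allowed by SSC1 and increases $t_i$. Then
\[
p_i^2(r_i-p_i^2)-(r_i-1)=(p_i^2-1)(r_i-1-p_i^2)\ge0.
\]
With $\varepsilon_i=(p_i^2-1)/(r_i-1)$, this says $p_i^{-2}\le1-\varepsilon_i$. Hence $t_i=\sqrt{1-\varepsilon_i}/p_i\le1-\varepsilon_i$, and \eqref{eq:new} follows.
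\end{proof}

For $r_1=r_2=r$ and $p_1=p_2=p$, the corollary requires $p^2\le4r/(r+3)<4$, whereas Theorem~\ref{thm:kron} allows $p^2\le(r+1)/2$.

\subsection{Any number of factors}

This subsection is an extension, and the results above do not depend on it. Averaging over pairs of test vectors with disjoint supports gives a condition that does not depend on the number of factors.

\begin{theorem}\label{thm:many}
For $i\in[d]$, let $U_i\in\R_+^{n_i\times r_i}$ satisfy the SSC and the $p_i$-SSC with $p_i^2\le\lfloor r_i/2\rfloor$. Then $U_1\otimes\dots\otimes U_d$ satisfies the SSC.
\end{theorem}
\begin{proof}
Let $J=ee^\top-I$ and $P=ee^\top+I$, of the size required in each mode. Let $K_i$ be the convex cone generated by the matrices $bc^\top$ with $b,c\in\cone(U_i^\top)$. Let $F_i$ be the set of $0/1$ vectors in $\R^{r_i}$ with exactly $k_i=\lfloor r_i/2\rfloor$ ones. Then $F_i\cup\{e\}\subseteq\C_{p_i}\subseteq\cone(U_i^\top)$.

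The sum of $bc^\top$ over all $b,c\in F_i$ with disjoint supports is a positive multiple of $J$. The sum of $cc^\top$ over $c\in F_i$ is a positive multiple of $I+\delta_iee^\top$, where $\delta_i=(k_i-1)/(r_i-k_i)\in[0,1)$. Hence $F_i$ spans $\R^{r_i}$, and $P$ is a combination of the matrices $cc^\top$, $c\in F_i\cup\{e\}$, with all coefficients positive. In particular, $J,P\in K_i$.

\emph{SSC1.} Let $(\bigotimes_iU_i)v\ge0$. Then $(\bigotimes_ic_i)^\top v\ge0$ whenever $c_i\in\cone(U_i^\top)$. So $e^\top v\ge0$, and $v^\top(\bigotimes_iM_i)v\ge0$ whenever $M_i\in K_i$. Substituting $2ee^\top=P+J$ and $2I=P-J$ in every mode gives
\begin{equation}\label{eq:parity}
2^{d-1}q(v)=\sum v^\top(M_1\otimes\dots\otimes M_d)\,v\ \ge\ 0,
\end{equation}
where the sum is over all choices of $M_i\in\{J,P\}$ with an odd number of $J$'s.

\emph{SSC2.} Suppose $q(v)=0$, and reshape $v$ into a matrix $V$ with rows indexed by the first mode. The term $J\otimes P\otimes\dots\otimes P$ in \eqref{eq:parity} vanishes. This term is a combination, with positive coefficients, of the numbers $q(Vc)$ for $c=c_2\otimes\dots\otimes c_d$ with $c_i\in F_i\cup\{e\}$. Since $U_1Vc\ge0$, these numbers are all zero, and each $Vc$ is a nonnegative multiple of a coordinate vector. In particular, $Ve=\lambda e_k$ for some $k$.

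The vectors $c$ add up to a multiple of $e$, so the nonnegative vectors $Vc$ add up to a multiple of $e_k$. Each of them is therefore a multiple of $e_k$. As the vectors $c$ span the whole space, all nonzero entries of $v$ have first index $k$. The same argument applies to every mode, so $v$ has at most one nonzero entry. That entry is positive because $e^\top v\ge0$.
\end{proof}

\section{Conclusion}

The identifiability of min-vol nTD follows from three facts. Minimum volume recovers a stochastic factor satisfying the SSC from its column space. Summing over indices separates the factors of a Kronecker product. The factors determine the core. The SSC for Kronecker products follows from the identities \eqref{eq:identity} and \eqref{eq:parity}, which reduce Assumption~\ref{ass:main} to sufficient conditions on the individual factors, for blocks of any size. We have not determined the best possible thresholds in Theorems~\ref{thm:kron} and~\ref{thm:many}.

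\end{document}
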